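\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LD}{\frac{L\Delta}{\epsilon^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributed Data Is Harder than Shared Data:\\
Optimal Asynchronous Non-Convex Optimization with Stochastic Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax complexity of smooth non-convex finite sum optimization in the
asynchronous model of Glasgow and Wootters. In this model, $n$ functions are partitioned among
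$m$ machines, and each gradient takes an exponentially distributed time to compute. With equal
rates, the optimal number of iterations for finding an $\epsilon$-stationary point is
$\Theta\big(n+m\log m+(\sqrt n+m^{2/3})L\Delta/\epsilon^2\big)$, where $L$ is the smoothness and
$\Delta$ is the initial gap. The lower bound holds for all randomized algorithms. Linear speedup
is therefore possible exactly when $m=O(n^{3/4})$, while earlier guarantees stop at
$m=O(\sqrt n)$. If the same machines share all the data, the complexity falls to
$\tilde\Theta(n+\sqrt n\,L\Delta/\epsilon^2)$. Partitioning the data thus costs a polynomial
factor even when all machines are identical. We also determine the tradeoff between the two
settings up to logarithmic factors: with $r$ copies of each function, $m^{2/3}$ becomes
$(m^2/r)^{1/3}$.
\end{abstract}

\section{Introduction}

In asynchronous training, a parameter server (PS) keeps updating the model while the machines
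compute gradients at older iterates. Much of the theory assumes \emph{shared data}, meaning that
any machine can evaluate any term of the objective
\begin{equation}\label{eq:sum}
f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
In federated learning, and whenever the data set is too large to copy, one has \emph{distributed
data} instead: each $f_i$ lives on a single machine. We ask how much this restriction costs.

Glasgow and Wootters~\cite{GW} studied distributed data under stochastic delays, where each
iteration brings one gradient from a random machine. For strongly convex problems with condition
number $\kappa$, they gave the algorithm ADSAGA, with complexity
$\tilde O((n+\sqrt m\,\kappa)\log(1/\epsilon))$ on $m$ machines. The mean delay is $m$, yet only
$\sqrt m$ appears in the rate. They attribute this to parallel depth: a few gradients come back
very quickly, and these form long sequential chains. Their result leaves two basic questions
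about the model. Is depth the only obstacle that delays create? And under the same delays, is
distributed data as good as shared data?

For non-convex objectives we show that both answers are no, and we find the optimal complexity.
The exponents come from two birthday problems. A gradient is requested and delivered within $w$
iterations when some machine contacts the PS \emph{twice} in that stretch. This first happens at
$w\approx m^{1/2}$, which sets the depth. Variance reduction, however, uses the difference of two
gradients of the same function. With distributed data, a recent difference requires a machine to
contact the PS \emph{three} times, which first happens at $w\approx m^{2/3}$. With shared data,
two machines can each supply one of the gradients, and the threshold stays near $m^{1/2}$.

This count is only a heuristic. Among $m^{2/3}$ consecutive iterations there are about $m^{1/3}$
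recent single gradients, and an algorithm may combine them with its whole history in any way.
Our main technical result is that this does not help. We also show that the rare triple contacts
are enough to attain the bound.

\subsection{Our Model and Assumptions}\label{sec:model}

\paragraph{Assumptions on the functions $f_i$.}
An \emph{instance} consists of differentiable functions $f_1,\dots,f_n$, on a Euclidean space of
any dimension, such that $f(0)-\inf f\le\Delta$ and
\begin{equation}\label{eq:mss}
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2\qquad\forall x,x'.
\end{equation}
This is the usual class for non-convex variance reduction~\cite{spider,page}. By Jensen's
inequality $f$ is $L$-smooth. The goal is an \emph{$\epsilon$-stationary point}, that is, an $x$
with $\|\nabla f(x)\|\le\epsilon$.

\paragraph{Distribution of the data.}
Let $m\ge2$ divide $n$, and let $r$ divide $m$. The machines form $m/r$ groups of size $r$. The
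functions are split equally among the groups, and each machine stores the functions of its
group. The case $r=1$ is distributed data, and we then write $S_j$ for the indices stored on
machine $j$. The case $r=m$ is shared data.

\paragraph{Communication and delay model.}
The PS can give a free machine a \emph{job} $(i,x)$, where $f_i$ is stored on that machine. The
machine returns $f_i(x)$ and $\nabla f_i(x)$ after an independent exponential work time of mean
one. Jobs cannot be interrupted. An algorithm is any measurable randomized rule that starts jobs
and produces an output based on what the PS has seen. We put no limit on its memory or
computation, and we make no linear-span assumption.

An algorithm is \emph{work-conserving} if it gives a machine a new job at every return. The
returns then form a Poisson process of rate $m$, and each comes from an independent uniformly
random machine. This is the model of~\cite{GW} with update rates $p_j=1/m$. (In their discrete
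formulation, the PS can generate the Poisson time stamps itself.) Our lower bounds also cover
algorithms that leave machines idle.

The \emph{cost} of running for time $t$ is $mt$. For a work-conserving algorithm this is the
expected number of iterations. Let $\K_r$ be the infimum cost of algorithms that stop by a fixed
time and, on every instance, output an $\epsilon$-stationary point with probability at least
$1/2$.

\begin{remark}[Scope of the model]
Our upper bounds use the fact that an exponential work time is below $\delta$ with probability
about $\delta$. They do not apply to work times bounded away from zero. Our main lower bound
uses high dimension, and the facts that each gradient has its own work time and cannot be
interrupted.
\end{remark}

\begin{table}[t]
\centering\small
\caption{Coefficient of $L\Delta/\epsilon^2$ in the cost of finding an $\epsilon$-stationary point
under \eqref{eq:mss}. For~\cite{freya} we take equally fast machines, and for~\cite{jiang} we
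take a delay bound of order $m$.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Result & Data Location & Delay Model & Coefficient\\
\hline
\textbf{This work} (Theorem~\ref{thm:main}) & Distributed & Stochastic & $\Theta(\sqrt n+m^{2/3})$\\
\textbf{This work} (Theorem~\ref{thm:rep}) & $r$ copies & Stochastic & $\tilde\Theta(\sqrt n+(m^2/r)^{1/3})$\\
\textbf{This work} (Theorem~\ref{thm:rep}) & Shared & Stochastic & $O(\sqrt n+\sqrt m\log^{3/2}m)$\\
\hline
Jiang, Yu and Li~\cite{jiang} & Shared & Bounded delays & $O(\sqrt n+m)$\\
Freya PAGE~\cite{freya} & Shared & Bounded work times & $\tilde O(\sqrt n+m)$\\
SPIDER, PAGE~\cite{spider,page} & One machine & No delays & $\Theta(\sqrt n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is that
\[
\K_1=\Theta\Big(n+m\log m+\big(\sqrt n+m^{2/3}\big)\LD\Big),
\]
with absolute constants. For small $\epsilon$, this matches the complexity without delays if and
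only if $m=O(n^{3/4})$.

Theorem~\ref{thm:rep} gives the complexity for every replication factor, up to logarithmic
factors. At $m=n$ and small $\epsilon$, distributed data is slower than shared data by a factor
$\tilde\Theta(n^{1/6})$. Both of these rates are attained by work-conserving algorithms, so the
two runs have identically distributed delays and the same parallel depth.
Corollary~\ref{cor:het} extends the distributed-data result to arbitrary update rates $p_j$.

The upper bounds come from an algorithm that we call LADDER. It estimates the change in the
gradient separately at every dyadic time scale. Short scales receive few samples, and they need
few because the iterate has moved little.

The lower bound uses instances $f_i=f+(\text{a random quadratic form})$, where the forms sum to
zero. Every component contains the whole objective. What hides it is that the quadratic form
acts as Gaussian noise unless it has recently been evaluated nearby. The key step is a
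\emph{Masking Lemma}, which proves this for arbitrary adaptive and concurrent queries.

\subsection{Related Work}

Table~\ref{tab} lists the closest rates.

\textbf{Serial Variance Reduction.}
Recursive gradient differences were introduced in SARAH~\cite{sarah}. SPIDER~\cite{spider} and
PAGE~\cite{page} use them to attain the optimal serial complexity
$n+\sqrt n\,L\Delta/\epsilon^2$. LADDER takes its normalized steps from SPIDER. Its hierarchy of
reference points follows nested and tree-based variance reduction~\cite{snvrg,asi}. What is new
is the way the hierarchy is filled from randomly delayed single gradients.

\textbf{Asynchronous Algorithms with Shared Data.}
Tyurin, Gruntkowska and Richt\'arik~\cite{freya} treat machines of different speeds and prove
their method optimal for $m\le\sqrt n$. Jiang, Yu and Li~\cite{jiang} obtain
$O(n+(\sqrt n+\min\{\tau,n\})L\Delta/\epsilon^2)$ for delays bounded by $\tau$. Both works treat
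a gradient difference as a single task. Cohen et al.~\cite{cohen} exploit uneven delays in SGD by
discarding stale gradients. Geometric delays were studied in~\cite{begets}.

\textbf{Asynchronous Algorithms with Distributed or Replicated Data.}
Our model is that of~\cite{GW}, whose results concern convex functions. Gaps between homogeneous
and heterogeneous data are known for stochastic optimization with fixed work
times~\cite{TR,tyurin}. Those gaps are caused by slow machines and vanish when the speeds are
equal. Replication is a standard way to speed up a single distributed
computation~\cite{tandon,BS}. We measure its effect on a whole optimization run.

\textbf{Lower Bounds.}
We use chains of hidden random directions, as in~\cite{WS,carmon}. Woodworth et al.~\cite{graph}
derive lower bounds from the depth and size of a computation graph. Such bounds cannot separate
our two settings. Arjevani et al.~\cite{arjevani} slow progress along a chain by revealing the
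next direction only rarely. Fang et al.~\cite{spider} place independent chains in the components,
and we reuse their argument for the $\sqrt n$ term. Peng, Tang and Jia~\cite{peng} recently
proved the serial lower bound for individually smooth components. Conditioning a random matrix
on adaptive queries is also a known technique; see, for example,~\cite{braverman}.

\subsection{Organization}
Section~\ref{sec:alg} describes LADDER. Section~\ref{sec:results} states the results and the
lemmas behind them, and Section~\ref{sec:open} lists open questions. Appendices~\ref{app:upper}
and~\ref{app:lower} prove the upper bound for distributed data and the lower bounds.
Appendix~\ref{app:ext} treats shared data, replication and unequal rates.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_{\mathcal V}$ for orthogonal
projection onto $\mathcal V$, and $a_+=\max\{a,0\}$. The constants $c,C$ and those in
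$O,\Omega,\Theta$ are absolute. A tilde hides powers of $\log m$.

\section{The LADDER Algorithm}\label{sec:alg}

The parameters are a speed $v>0$, an integer $H\ge0$ with step duration $h=2^{-H}$, and an integer
epoch length $R$. An epoch begins by computing $\nabla f$ exactly at the current point. We then
reset the clock to $0$, call this point $x_0$, and move the iterate $x_t$ at speed at most $v$
until time $R$.

For $0\le\ell\le H$, a \emph{level-$\ell$ interval} is an interval $I=[a,a']$ whose endpoints are
consecutive nonnegative multiples of $2^{-\ell}$. Its \emph{window} is $(a',a'+2^{-\ell}]$. During
the window, the PS builds an estimate $D_I$ of $\nabla f(x_{a'})-\nabla f(x_a)$.

To estimate the gradient at time $t$, put
\[
t_\ell=\max\big\{0,\;2^{-\ell}(\lfloor2^\ell t\rfloor-1)\big\}.
\]
Let $\mathcal I(t)$ consist of the level-$0$ intervals that tile $[0,t_0]$ and, for
$1\le\ell\le H$, the level-$\ell$ intervals that tile $[t_{\ell-1},t_\ell]$. Since
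$\lfloor2z\rfloor-2\lfloor z\rfloor\in\{0,1\}$, each level $\ell\ge1$ contributes at most two
intervals. All their windows have closed by time $t$, and $t-t_H\le2h$. The estimate is
\begin{equation}\label{eq:g}
g_t=\nabla f(x_0)+\sum_{I\in\mathcal I(t)}D_I.
\end{equation}

It remains to define $D_I$ for distributed data. At every return the PS draws an independent
\emph{mark}. The mark is a level $\ell$ with probability $\pi_\ell$, where
\[
\pi_0=\tfrac18,\qquad \pi_\ell=\tfrac1{16}2^{-(H-\ell)/2}\quad(1\le\ell\le H),
\]
and it is \textsc{repeat} with the remaining probability $\pi_*\ge1/2$. A level mark starts a
gradient difference, and \textsc{repeat} completes one; see Algorithm~\ref{alg}. The marks ignore
what the machine was doing before. This wastes a constant fraction of the work, but it makes the
sample collected in a window independent of the earlier path.

Machine $j$ \emph{succeeds} for a level-$\ell$ interval $I=[a,a']$ if it returns exactly three
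times in the window, and the first two marks are $\ell$ and \textsc{repeat}. It has then delivered
$\nabla f_{i_j}(x_a)$ and $\nabla f_{i_j}(x_{a'})$ for a uniform $i_j\in S_j$. With
$\delta=2^{-\ell}$, success has probability $q_\ell=e^{-\delta}\delta^3\pi_\ell\pi_*/6$. We set
\begin{equation}\label{eq:D}
D_I=\frac1{mq_\ell}\sum_{j\text{ succeeds for }I}\big(\nabla f_{i_j}(x_{a'})-\nabla f_{i_j}(x_a)\big).
\end{equation}

\begin{algorithm}[t]
\caption{LADDER with distributed data}\label{alg}
\algrenewcommand\algorithmicprocedure{\textbf{process}}
\begin{algorithmic}
\Procedure{Update}{$v,H,R,E$}
\State $x_0\gets0$
\For{each of $E$ epochs}
\State Collect $\nabla f(x_0)$ and reset the clock \Comment{Machines that finish early get arbitrary jobs}
\For{$t=0,h,\dots,R-h$}
\State At time $t$, form $g_t$ from \eqref{eq:g} and \eqref{eq:D}
\State $x_{t+z}\gets x_t-vz\,g_t/\|g_t\|$ for $0\le z\le h$ \Comment{No move if $g_t=0$}
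\EndFor
\State $x_0\gets x_R$
\EndFor
\State \Return the starting point of a uniformly random step
\EndProcedure
\Statex
\Procedure{Dispatch}{$j$} \Comment{Runs when machine $j$ returns at a time in $(0,R]$}
\State Draw a mark
\If{it is $\ell$, and the time lies in the window of a level-$\ell$ interval $[a,a']$}
\State Draw $i\sim\mathrm{Uniform}(S_j)$ and assign $(i,x_a)$
\ElsIf{it is \textsc{repeat}, and the previous job of $j$ came from the branch above}
\State Assign $(i,x_{a'})$, with the $i$ and $[a,a']$ of that job
\Else
\State Assign an arbitrary job
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Complexity Results and Proof Overview}\label{sec:results}

We assume throughout that $\epsilon^2\le cL\Delta$ for a small absolute constant $c$.

\begin{theorem}[Distributed data]\label{thm:main}
\[
\K_1=\Theta\Big(n+m\log m+\big(\sqrt n+m^{2/3}\big)\LD\Big).
\]
The upper bound is attained by Algorithm~\ref{alg}, which is work-conserving.
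\end{theorem}

\begin{theorem}[Replicated and shared data]\label{thm:rep}
For every $r$ dividing $m$,
\[
\K_r=\tilde\Theta\Big(n+\Big(\sqrt n+\Big(\frac{m^2}{r}\Big)^{1/3}\Big)\LD\Big).
\]
The lower bound has no logarithmic loss, and it holds for every placement that stores each
function on at most $r$ machines. For shared data, a work-conserving algorithm has cost
$O\big(n+m\log m+(\sqrt n+\sqrt m\log^{3/2}m)L\Delta/\epsilon^2\big)$.
\end{theorem}

\begin{corollary}[Unequal rates]\label{cor:het}
Let the data be distributed, and let the work times of machine $j$ have a known rate $p_j$, where
$0<p_1\le\dots\le p_m$ and $\sum_jp_j=1$. Put
\[
\Gamma=\frac{\sqrt n}{mp_1}+\max_{k\le m}\frac{k^{1/6}}{\sqrt m\,p_k}.
\]
For all sufficiently small $\epsilon$, the optimal running time is
$\Omega(\Gamma L\Delta/\epsilon^2)$ and $O(\Gamma\log m\cdot L\Delta/\epsilon^2)$.
\end{corollary}

In Corollary~\ref{cor:het} one unit of time is one iteration on average.

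\subsection{The upper bound}

We say that the estimates have \emph{sample sizes} $b_0,\dots,b_H$ if the following holds for
every level-$\ell$ interval $I=[a,a']$. The vector $D_I$ is known when its window closes, and
conditionally on the history at time $a'$,
\begin{equation}\label{eq:size}
\E D_I=\nabla f(x_{a'})-\nabla f(x_a),\qquad
\E\|D_I-\E D_I\|^2\le L^2\|x_{a'}-x_a\|^2/b_\ell.
\end{equation}

\begin{lemma}[Tracking]\label{lem:track}
Let $(x_t)$ be any adapted path of speed at most $v$, and assume \eqref{eq:size}. Then for
$0\le t\le R$,
\[
\E\|g_t-\nabla f(x_t)\|\le LvB,\qquad\text{where}\quad
B:=\sqrt{R/b_0}+2\sum_{\ell=1}^H\frac{2^{-\ell}}{\sqrt{b_\ell}}+2h.
\]
\end{lemma}

\begin{proposition}\label{prop:descent}
Assume \eqref{eq:size}. Let $R=n/m+\lceil\log m\rceil$, $v=\epsilon/(30LB)$ and
$E=\lceil10\Delta/(v\epsilon R)\rceil$. With probability at least $3/5$, LADDER outputs an
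$\epsilon$-stationary point within time $O(R+BL\Delta/\epsilon^2)$.
\end{proposition}

The estimates \eqref{eq:D} have $b_\ell=mq_\ell$. The sum in $B$ is then geometric, of order
$(mh)^{-1/2}$. Balancing it against $h$ gives $h\approx m^{-1/3}$, which is one step every
$m^{2/3}$ iterations.

\subsection{The lower bound}\label{sec:lb}

The next proposition is the main technical result.

\begin{proposition}\label{prop:lower}
Suppose that each function is stored on at most $r$ machines, and that
$L\Delta/\epsilon^2\ge C(mr)^{1/3}$. For every algorithm of cost at most
$c\,(m^2/r)^{1/3}L\Delta/\epsilon^2$, there is an instance on which it succeeds with probability at
most $1/8$. In this instance every $f_i$ is $L$-smooth and every $f_i-f$ is a quadratic form.
\end{proposition}

\paragraph{The objective.}
The objective has variables $(x,y)\in\R^d\times\R^d$ and is built from hidden vectors
$w_1,\dots,w_T$ and $u_1,\dots,u_T$. It has $T$ stages. In stage $s$, the gradient pulls $y$
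towards $u_s$. Once $y$ is close to $u_s$, the gradient reveals $w_s$, and $x$ must then travel a
distance of about $c_s$ along $w_s$. We take
\[
c_s=4\cdot2^{3\nu(s)/4},
\]
where $2^{\nu(s)}$ is the largest power of two dividing $s$. At most $T/2^j$ integers $s\le T$
have $\nu(s)=j$, and any $J$ consecutive integers contain a multiple of
$2^{\lfloor\log_2J\rfloor}>J/2$. Hence
\begin{equation}\label{eq:ruler}
\sum_{s\le T}c_s\le26T,\qquad \max_{s-J\le k<s}c_k\ge2J^{3/4}\quad(1\le J<s).
\end{equation}
Equal lengths would give a displacement of only $\sqrt J$ over $J$ stages, and our argument would
then lose a logarithmic factor.

Call the hidden vectors \emph{regular} if all $\|u_s\|\le5/4$ and the singular values of the
$d\times T$ matrix $W=(w_1,\dots,w_T)$ lie in $[3/4,5/4]$, where $d\ge T$. Let $\rho=C_1T$ for a
large absolute constant $C_1$. Call a point $(x,y)$ \emph{$s$-safe} if
\[
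|\ip{w_k}{x}|\le\frac{\|x\|}{6\rho}\ \text{ for all }k\ge s,
\qquad\text{and}\qquad\|y-u_s\|^2>\frac1{32}.
\]

\begin{lemma}[Chain]\label{lem:chain}
There are absolute constants $L_0,\epsilon_0>0$ and, for each choice of hidden vectors,
differentiable functions $F,F^{(1)},\dots,F^{(T)}$ with the following properties.
\begin{enumerate}
\item[(a)] If the vectors are regular, then $F$ is $L_0$-smooth and $F(0)-\inf F\le29T$.
\item[(b)] At an $s$-safe point, $F$ and $F^{(s)}$ have the same value and gradient. If the
vectors are regular, this gradient has norm at least $\epsilon_0$.
\item[(c)] $F^{(s)}(x,y)=F_0^{(s)}(x,y)-\gamma_s(x)\psi(\ip{u_s}{y})$. Here $\psi$ is a fixed
function with $|\psi'|\le1$, and $F_0^{(s)}$ and $\gamma_s$ are determined by $(w_k,u_k)_{k<s}$.
Moreover $0\le\gamma_s\le1$, and $\gamma_s(x)\ne0$ only if $\|x\|\le3\rho$ and
$\ip{w_k}{x}\ge c_k$ for all $k<s$.
\end{enumerate}
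\end{lemma}

\paragraph{The components.}
Split $\{1,\dots,n\}$ into \emph{classes} of size two or three. Give the members of each class
coefficients $\sigma_i$ equal to $(1,-1)$ or $(1,1,-2)$. For $i$ in class $\alpha$, let
\begin{equation}\label{eq:inst}
f_i(x,y)=F(x,y)+\sigma_i\ip{y}{Z_\alpha x},
\end{equation}
where $Z_\alpha$ is a $d\times d$ matrix. Then $f=F$. All entries of the $w_s$, $u_s$ and
$Z_\alpha$ are independent $N(0,1/d)$ variables.

The $y$-gradient of $f_i$ shows $u_s$ only in a sum with $\sigma_iZ_\alpha x$. Suppose that the
class was last queried $J$ stages ago. By \eqref{eq:ruler} and part (c), a query that sees $u_s$
has a new component of length about $J^{3/4}$ or more in $x$. Its signal-to-noise ratio is then at
most about $J^{-3/2}$. The following process keeps track of these ratios.

\paragraph{The surrogate run.}
Fix a deterministic algorithm. Let
\[
h=(mr)^{-1/3},\qquad t=Th/1000,\qquad M=\lceil100\,m(t+1)\rceil,
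\]
and assume $t\ge1$. We run the algorithm until time $t$ while maintaining a \emph{stage}, which
starts at $\lceil T/2\rceil$. A job started in stage $s$ is answered using \eqref{eq:inst} with
$F^{(s)}$ in place of $F$.

A job is \emph{fresh} if it was started in the current stage $s$ and has returned. The \emph{lag}
of a fresh job $Q$ is $J(Q)=s-s'$, where $s'$ is the largest starting stage of any other returned
job of the same class. If there is no such job, $s'=1$. The \emph{load} is
\[
\sum_{Q\text{ fresh}}J(Q)^{-3/2},\qquad\text{with }0^{-3/2}=\infty.
\]
The stage increases by one at every positive multiple of $h$. It also increases by one when a
return makes the load exceed $1$, and this happens before the algorithm reacts to that return.
After an increase no job is fresh. So \emph{the load is at most $1$ whenever the algorithm acts.}

We abort the run if the stage exceeds $T$ or the algorithm tries to start more than $M$ jobs. A
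\emph{query} is the point of a job, or the output at time $t$.

\begin{lemma}[Slow Progress]\label{lem:slow}
The surrogate run is aborted with probability at most $0.09$.
\end{lemma}

\begin{lemma}[Masking]\label{lem:mask}
Let $d$ be large enough in terms of $n,T,M$. With probability at least $0.99$, the hidden vectors
are regular, all $\|Z_\alpha\|\le3$, and for every $s$, every query made in stage $s$ of the
surrogate run is $s$-safe.
\end{lemma}

As long as all queries are safe, the surrogate answers are the true answers. So with probability
at least $0.9$ the true run outputs a safe point, where the gradient is large.

\section{Conclusion and Open Questions}\label{sec:open}

Under stochastic delays, non-convex finite sums with distributed data cost
$\Theta(\sqrt n+m^{2/3})$ iterations per unit of $L\Delta/\epsilon^2$. The parallel depth, which
corresponds to $\sqrt m$, does not determine the complexity. Up to logarithmic factors,
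$\max\{1,m^2/n^{3/2}\}$ copies of the data are necessary and sufficient to recover the rate
without delays. Several questions remain.
\begin{enumerate}
\item What is the complexity for other work-time distributions? Lemma~\ref{lem:mask} does not use
their law, but our algorithms use memorylessness.
\item Our algorithm for $1<r<m$ keeps some machines idle. Is that necessary?
\item Does the separation persist in low dimension, or when the Hessians are Lipschitz?
\end{enumerate}

\appendix

\section{Proof of LADDER Convergence}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
For $I=[a,a']$, let $e_I=D_I-\nabla f(x_{a'})+\nabla f(x_a)$. The intervals of $\mathcal I(t)$
tile $[0,t_H]$, so
\[
g_t-\nabla f(x_t)=\sum_{I\in\mathcal I(t)}e_I+\nabla f(x_{t_H})-\nabla f(x_t).
\]
The last difference has norm at most $2hLv$. At level $\ell$, \eqref{eq:size} gives
$\E\|e_I\|^2\le L^2v^24^{-\ell}/b_\ell$, and each level $\ell\ge1$ has at most two terms. At level
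$0$, the error $e_{[k,k+1]}$ has mean zero given the history at time $k+1$, and it is known at time
$k+2$. These errors are therefore martingale differences, and their sum has second moment at most
$RL^2v^2/b_0$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Let $e_t=g_t-\nabla f(x_t)$. If $g_t\ne0$, then
$\ip{\nabla f(x_t)}{g_t/\|g_t\|}\ge\|g_t\|-\|e_t\|\ge\|\nabla f(x_t)\|-2\|e_t\|$. By smoothness,
\begin{equation}\label{eq:step}
f(x_{t+h})\le f(x_t)-vh\|\nabla f(x_t)\|+2vh\|e_t\|+\tfrac12Lv^2h^2.
\end{equation}
This also holds if $g_t=0$. Sum \eqref{eq:step} over all $ER/h$ steps, and use
Lemma~\ref{lem:track} and $h\le B$. The output $\hat x$ satisfies
\[
\E\|\nabla f(\hat x)\|\le\frac{\Delta}{vER}+3LvB\le\frac\epsilon5.
\]
So $\hat x$ fails to be $\epsilon$-stationary with probability at most $1/5$.

For an exact gradient, each machine finishes its pending job and then does $n/m$ more. If $X_j$ is
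the time this takes on machine $j$, then $\E e^{X_j/2}\le2^{n/m+1}$. Hence
$\E\max_jX_j\le2\log(m2^{n/m+1})=O(R)$. The expected running time is therefore
$O(ER)=O(R+BL\Delta/\epsilon^2)$. Stopping at five times this bound adds at most $1/5$ to the
failure probability.
\end{proof}

All our estimates $D_I$ are covered by one calculation.

\begin{lemma}\label{lem:sample}
Let $(\eta_j,i_j)$, $j=1,\dots,N$, be independent pairs that are independent of the history at time
$a'$. Suppose that $\eta_j$ is Bernoulli$(\theta)$ and independent of $i_j$, and that the laws of
the $i_j$ average to the uniform law on $\{1,\dots,n\}$. Then
\[
D_I=\frac1{N\theta}\sum_j\eta_j\big(\nabla f_{i_j}(x_{a'})-\nabla f_{i_j}(x_a)\big)
\]
satisfies \eqref{eq:size} with sample size $N\theta$.
\end{lemma}
\begin{proof}
Write $\xi_i=\nabla f_i(x_{a'})-\nabla f_i(x_a)$. The mean is $\frac1n\sum_i\xi_i$. By
independence, the variance is at most
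$(N\theta)^{-2}\sum_j\theta\,\E\|\xi_{i_j}\|^2=(N\theta)^{-1}\frac1n\sum_i\|\xi_i\|^2$. Now apply
\eqref{eq:mss}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Given the history at the start of a window, the returns of the machines are independent Poisson
processes of rate one, with independent marks and indices. So Lemma~\ref{lem:sample} applies to
\eqref{eq:D}, where $i_j$ is taken to be a fresh uniform element of $S_j$ if machine $j$ does not
succeed. It gives $b_\ell=mq_\ell=\Omega(m8^{-\ell}\pi_\ell)$.

Take $H=\lceil\frac13\log_2m\rceil$, so that $h=\Theta(m^{-1/3})$. For $\ell\ge1$, since
$2^{-\ell}=h2^{H-\ell}$,
\[
\frac{2^{-\ell}}{\sqrt{b_\ell}}=O\big((m2^{-\ell}\pi_\ell)^{-1/2}\big)
=O\big((mh)^{-1/2}\,2^{-(H-\ell)/4}\big).
\]
Also $b_0=\Omega(m)$. Therefore, for all $m\ge1$ and $R\ge1$,
\begin{equation}\label{eq:B}
B=O\big(\sqrt{R/m}+m^{-1/3}\big).
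\end{equation}
With $R=n/m+\lceil\log m\rceil$ we get $mB=O(\sqrt{n+m\log m}+m^{2/3})=O(\sqrt n+m^{2/3})$.
Multiplying the time in Proposition~\ref{prop:descent} by $m$ gives the result.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

We first deduce Proposition~\ref{prop:lower} from the three lemmas of Section~\ref{sec:lb}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider an algorithm that runs for time $t=Th/1000\ge1$, and fix its random seed. With
probability at least $0.9$, the event of Lemma~\ref{lem:mask} holds and the surrogate run is not
aborted. On this event, Lemma~\ref{lem:chain}(b) and induction on the returns show that the true
run on \eqref{eq:inst}, with the same work times, equals the surrogate run. Its output is
$s$-safe for some $s\le T$, so the gradient there has norm at least $\epsilon_0$.

Call an instance \emph{good} if its hidden vectors are regular and all $\|Z_\alpha\|\le3$. This has
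probability at least $0.99$. Averaging over the seed, we find a good instance on which the output
has gradient norm below $\epsilon_0$ with probability at most $0.1/0.99<1/8$. Its components are
$L_1$-smooth, where $L_1=L_0+6$.

Now replace $f_i(z)$ by
\begin{equation}\label{eq:scale}
\frac{L\lambda^2}{L_1}f_i(z/\lambda),\qquad\lambda=\frac{2L_1\epsilon}{L\epsilon_0}.
\end{equation}
An algorithm for the rescaled instances simulates one for the original instances. The components
become $L$-smooth, the threshold $\epsilon_0$ becomes $2\epsilon$, and the initial gap becomes
$O(T\epsilon^2/L)$. So we may take $T=\lfloor c'L\Delta/\epsilon^2\rfloor$ for an absolute
constant $c'$. The hypothesis on $L\Delta/\epsilon^2$ ensures that $t\ge1$, and the cost is
$mt=(m^2/r)^{1/3}T/1000$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

Fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on
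$[1,\infty)$. For $z\in\R$, $a\in\R^T$ and $y\in\R^d$, define
\begin{align*}
\psi(z)&=\int_0^z\chi(|\xi|-3)\,d\xi,
&U_s(z)&=\int_0^z\big(1-\chi(|\xi|-1)\big)\chi(\xi-c_s-1)\,d\xi,\\
A_s(y)&=\chi\big(64\|y-u_s\|^2-1\big),
&G_s(a)&=\chi(a_s-2)\,\chi\Big(\sum_{k<s}(c_k+1-a_k)_+^2\Big).
\end{align*}
We will use the following facts.
\begin{itemize}
\item $|\psi|\le4$, $0\le\psi'\le1$, and $\psi'=1$ on $[-3,3]$.
\item $0\le U_s'\le1$ and $U_s\le c_s+2$. Also $U_s=0$ on $[-1,1]$, $U_s'(z)=0$ for
$z\ge c_s+2$, and $U_s'(z)=1$ when $|z|\ge2$ and $z\le c_s+1$.
\item $A_s(y)=1$ if $\|y-u_s\|\le1/8$, and $A_s(y)=0$ if $\|y-u_s\|^2\ge1/32$.
\item $G_s$ is supported in the closed set $\{a_s\le3,\ a_k\ge c_k\text{ for all }k<s\}$. These
sets are pairwise disjoint, because $c_k\ge4$.
\end{itemize}
For a constant $\beta\in(0,1/4]$ chosen below, let
\begin{align*}
\Lambda(a,y)&=\sum_{s=1}^TG_s(a)\Big[\psi(\ip{u_s}{y})+\beta A_s(y)\psi(a_s)\Big],
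\qquad\Phi(a,y)=\sum_{s=1}^TU_s(a_s)+\beta\Lambda(a,y),\\
F(x,y)&=\tfrac12(\|x\|-\rho)_+^2+\tfrac\beta2\|y\|^2-\zeta(x)\,\Phi(W^\top x,y),
\qquad\zeta(x)=\chi(\|x\|/\rho-2).
\end{align*}
Define $F^{(s)}$ by the same formula with $w_s,\dots,w_T$ replaced by zero.

\paragraph{Part (c).}
Set $a_k=0$ for $k\ge s$. Then $G_k=0$ for $k>s$, and $\psi(a_s)=0$. Among $u_s,\dots,u_T$, only
$u_s$ remains, and only in the term $\psi(\ip{u_s}{y})$. Its coefficient is $-\gamma_s(x)$, where
\[
\gamma_s(x)=\beta\,\zeta(x)\,\chi\Big(\sum_{k<s}(c_k+1-\ip{w_k}{x})_+^2\Big).
\]
This function has the stated properties.

\paragraph{Part (a).}
The gradient of $\sum_{k<s}(c_k+1-a_k)_+^2$ is $2$-Lipschitz, and it has norm at most $2$ wherever
this sum is at most $1$. So $G_s$ is bounded and has a bounded Lipschitz gradient, with absolute
constants. The same holds for $A_s$, and hence for each summand of $\Lambda$. The summands have
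disjoint closed supports. Thus there is an absolute $C_0$, independent of $\beta$, such that
$|\Lambda|\le C_0$, $\|\nabla\Lambda\|\le C_0$ and $\Lambda$ is $C_0$-smooth. Fix $\beta$ so that
\[
\beta C_0\le\tfrac12,\qquad512\,\beta\sup|\chi'|\le\tfrac12.
\]
The sum $\sum_sU_s(a_s)$ is separable, so $\Phi$ is $O(1)$-smooth, and
$\|\nabla\Phi\|=O(\sqrt T)$. On the support of $\zeta$ we have $\|x\|\le3\rho$, and so
$|\Phi(W^\top x,y)|=O(\rho\sqrt T)$. The first two derivatives of $\zeta$ are $O(1/\rho)$ and
$O(1/\rho^2)$. By the product rule, $\zeta\Phi$ has gradient of norm $O(\sqrt T)$ and is
$O(1+\sqrt T/\rho)$-smooth. Hence $F$ is $O(1)$-smooth. Finally $F(0)=0$, and
$F\ge-\sum_s(c_s+2)-\frac12\ge-29T$ by \eqref{eq:ruler}.

\paragraph{Part (b), agreement.}
Let $(x,y)$ be $s$-safe and put $a=W^\top x$. If $\|x\|\ge3\rho$, then $\zeta$ and $\nabla\zeta$
vanish and the claim follows. Otherwise $|a_k|\le1/2$ for $k\ge s$. In a neighborhood of the
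point, $U_k=0$ for $k\ge s$, $G_k=0$ for $k>s$, $A_s=0$, and $\chi(a_s-2)=1$. So $F=F^{(s)}$ in that
neighborhood.

\paragraph{Part (b), gradient bound.}
We take $\epsilon_0=\beta^2/4$. If $\|x\|\ge2\rho$, then $\|\nabla_xF\|\ge\rho-O(\sqrt T)\ge1$ when
$C_1$ is large. So assume $\|x\|<2\rho$. Then $\zeta=1$ near $x$, and safety gives $a_T\le1/3$. Let
$k$ be the first index with $a_k<c_k+1$. We claim that
\begin{equation}\label{eq:dich}
\partial_{a_k}\Phi\ge\beta^2\qquad\text{or}\qquad\|\nabla_yF\|\ge\beta/16.
\end{equation}
If $|a_k|\ge2$, then $\partial_{a_k}\Phi\ge1-\beta C_0\ge1/2$. Suppose that $|a_k|<2$. Then $G_k$
attains its maximum value $1$ at $a$, so $\nabla G_k(a)=0$, and the other $G_j$ vanish nearby.
Hence $\partial_{a_k}\Phi\ge\beta^2A_k(y)$, which proves \eqref{eq:dich} when
$\|y-u_k\|\le1/8$. When $\|y-u_k\|>1/8$, write
\[
\nabla_yF=\beta\big[y-\psi'(\ip{u_k}{y})u_k+\theta\,(y-u_k)\big],\qquad
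\theta=-128\beta\psi(a_k)\chi'\big(64\|y-u_k\|^2-1\big).
\]
Here $|\theta|\le1/2$. If $|\ip{u_k}{y}|\le3$, the bracket equals $(1+\theta)(y-u_k)$ and has norm
at least $1/16$. If not, then $\|y\|>12/5$, so $\theta=0$ and the bracket has norm at least
$12/5-5/4>1$. This proves \eqref{eq:dich}.

The second alternative in \eqref{eq:dich} suffices, since $\beta/16\ge\epsilon_0$. Under the
first, $g:=W\nabla_a\Phi$ has norm at least $3\beta^2/4$. If $\|x\|\le\rho$, then $\nabla_xF=-g$ and
we are done. Otherwise $\nabla_xF=\mu e-g$, where $e=x/\|x\|$ and $\mu=\|x\|-\rho>0$. For every $j$
we have $|\partial_{a_j}\Phi|\le3/2$. This derivative is positive when $a_j\le-2$, and it is zero
when $a_j\ge c_j+2$. Therefore
\[
\ip{g}{x}=\sum_ja_j\,\partial_{a_j}\Phi\le\tfrac32\sum_j(c_j+2)\le42T.
\]
With $C_1\ge168/\beta^2$, this gives $\ip{g}{e}\le\beta^2/4\le\|g\|/2$. Thus
\[
\|\nabla_xF\|^2\ge\|g\|^2-\mu\|g\|+\mu^2\ge\tfrac34\|g\|^2\ge\epsilon_0^2.
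\]
This completes the proof of Lemma~\ref{lem:chain}.\qed

\subsection{Proof of Lemma~\ref{lem:slow}}

Order the jobs by their start, breaking ties by the order of assignment. Let $\tau_Q$ be the work
time of job $Q$. The run up to the start of $Q$ is determined by the Gaussian variables and the
work times of earlier jobs, and $\tau_Q$ is independent of all of these. Returns occur at rate at
most $m$, so the expected number of jobs started is at most $m(t+1)$. By Markov's inequality, the
limit $M$ causes an abort with probability at most $0.01$.

Say that $Q$ \emph{follows} $Q'$ if they have the same class, and $Q$ is the first job of that
class to start on $Q$'s machine after $Q'$ starts. A class is stored on at most $3r$ machines, so
each job is followed by at most $3r$ jobs. Let $\phi(z)=\min\{1,(2h/z)^{3/2}\}$, and give $Q$ the
weight
\[
\omega(Q)=\mathbf 1\{\tau_Q\le h\}\Big((T/4)^{-3/2}+\sum_{Q':\,Q\text{ follows }Q'}\phi(\tau_{Q'})\Big).
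\]

\emph{If stage $s$ ends because of the load, then its fresh jobs have total weight at least $1$.}
To see this, consider the moment when the load exceeds $1$. Every stage lasts at most $h$, so
fresh jobs have work time at most $h$. In a class that has a fresh job, let $Q$ be the last-started
fresh job. Let $Q'$ be the last-started of the other returned jobs of that class, if there is one.
Then $Q'$ started before $Q$. Moreover $Q$ follows $Q'$: any job of this class that started on
$Q$'s machine between the two would have returned before $Q$ started, contrary to the choice of
$Q'$. There are two cases.
\begin{itemize}
\item Some class has two fresh jobs. In that class $Q'$ is fresh, so $\phi(\tau_{Q'})=1$ and
$\omega(Q)\ge1$.
\item Every class has at most one fresh job. Let $Q$ be fresh with lag $J\ge1$. If $Q'$ exists, it
started in stage $s-J$ and has returned. So $\tau_{Q'}\le(J+1)h\le2Jh$, and
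$\phi(\tau_{Q'})\ge J^{-3/2}$. If $Q'$ does not exist, then $J=s-1\ge T/4$. Either way
$\omega(Q)\ge J^{-3/2}$, so the total weight is at least the load.
\end{itemize}

A job is fresh in at most one stage. Hence the number of stage increases is at most
$t/h+\sum_Q\omega(Q)$. We have $\Pr(\tau_Q\le h)\le h$ and
$\E\phi(\tau_{Q'})\le\int_0^\infty\phi=6h$. Average first over $\tau_Q$, then use the bound $3r$ on
the number of followers, and then average over $\tau_{Q'}$. This gives
\[
\E\sum_Q\omega(Q)\le h\cdot m(t+1)\cdot\big((T/4)^{-3/2}+18rh\big).
\]
Since $t\ge1$, we have $T/4\ge1/h$, and so $(T/4)^{-3/2}\le rh$. As $mrh^3=1$, the right side is
at most $38t/h$. The expected number of increases is thus at most $39t/h=0.039\,T$. The stage
exceeds $T$ only after more than $T/2$ increases, and this has probability at most $0.078$.\qed

\subsection{Proof of Lemma~\ref{lem:mask}}

We use two standard facts about Gaussian vectors.
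\begin{itemize}
\item Let $\xi\sim N(0,I/d)$, and observe $\mathcal L_1\xi,\dots,\mathcal L_k\xi$, where each
linear map $\mathcal L_j$ is a function of the earlier observations. Given the observations, $\xi$
is Gaussian with covariance $\Pi_{\mathcal N}/d$, where $\mathcal N=\bigcap_j\ker\mathcal L_j$. This
follows by induction, because orthogonal components of an isotropic Gaussian are independent.
Adaptive stopping is covered by taking the remaining maps to be zero.
\item If $\xi$ is a centered Gaussian vector, then $\Pr(\|\xi-z\|\le a)\le\Pr(\|\xi\|\le a)$ for all
$z$ and $a$ (Anderson's inequality~\cite{anderson}).
\end{itemize}

\paragraph{Step 1: the vectors $w_k$ stay hidden.}
Let $\mathcal V_k$ be the span of the $x$-parts of the queries made in stages at most $k$. Its
dimension is at most $M+1$. By Lemma~\ref{lem:chain}(c), the surrogate run does not use $w_k$ until
stage $k$ has ended. So $\mathcal V_k$ is independent of $w_k$, and
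$\E\|\Pi_{\mathcal V_k}w_k\|^2\le(M+1)/d$.

Let $\mathcal E$ be the event that the hidden vectors are regular, all $\|Z_\alpha\|\le3$, and
\begin{equation}\label{eq:hidden}
\|\Pi_{\mathcal V_k}w_k\|\le\frac1{6\rho}\qquad\text{for all }k\le T.
\end{equation}
As $d\to\infty$, we have $W^\top W\to I$, $\|u_s\|\to1$ and $\|Z_\alpha\|\to2$ in probability. With
Markov's inequality for \eqref{eq:hidden}, this shows that $\Pr(\mathcal E)\to1$, uniformly over
algorithms. On $\mathcal E$, every query made in stage $s$ meets the first condition for being
$s$-safe.

\paragraph{Step 2: the answers are linear measurements.}
Fix a stage $s$ and an integer $q\le M+1$. Condition on the sequence of work times, on $W$, and on
all $u_k$ with $k\ne s$. What remains random is $\xi=(u_s,(Z_\alpha)_\alpha)\sim N(0,I/d)$. Follow
the run until the $q$th query is made, stage $s$ ends, or the run stops, whichever comes first.

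Let $Q=(i,(x_Q,y_Q))$ be a job of class $\alpha$ that returns in this period. Put
$\kappa_Q=-\gamma_s(x_Q)\psi'(\ip{u_s}{y_Q})$ if $Q$ started in stage $s$, and $\kappa_Q=0$ if it
started earlier. Then $|\kappa_Q|\le1$. When $Q$ returns, reveal in order
\begin{equation}\label{eq:meas}
\ip{u_s}{y_Q},\qquad Z_\alpha^\top y_Q,\qquad\kappa_Qu_s+\sigma_iZ_\alpha x_Q.
\end{equation}
Each of these is linear in $\xi$, with coefficients determined by what was revealed before it. By
Lemma~\ref{lem:chain}(c) and \eqref{eq:inst}, they determine the value and the full gradient in the
answer to $Q$. So the revealed quantities determine the run. Given them, $\xi$ is Gaussian with
covariance $\Pi_{\mathcal N}/d$, where $\mathcal N$ is the common kernel of the maps
\eqref{eq:meas}.

\paragraph{Step 3: a small load gives a certificate.}
Suppose that the $q$th query is made in stage $s$. A \emph{certificate} is a family of vectors
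$e_\alpha\in\R^d$, one for each class, such that
\begin{equation}\label{eq:cert}
\sum_\alpha\|e_\alpha\|^2\le1,\qquad
\sigma_i\ip{e_\alpha}{x_Q}=\kappa_Q\ \text{ for each returned job $Q$, with index $i$ and class $\alpha$.}
\end{equation}
Whether a certificate exists is determined by the conditioned and revealed quantities. We show that
one exists on $\mathcal E$.

The load is at most $1$, so each class has at most one fresh job. All other returned jobs have
$\kappa_Q=0$. If class $\alpha$ has no fresh job with $\kappa_Q\ne0$, take $e_\alpha=0$. Otherwise
let $Q$ be that job, with index $i$ and lag $J$. Let $\mathcal V$ be the span of the $x$-parts of
the other returned jobs of the class, and let $x^\perp=x_Q-\Pi_{\mathcal V}x_Q$.

By \eqref{eq:ruler}, there is a $k$ with $s-J\le k<s$ and $c_k\ge2J^{3/4}$. The definition of the
lag gives $\mathcal V\subseteq\mathcal V_k$. Since $\gamma_s(x_Q)\ne0$, we have $\|x_Q\|\le3\rho$
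and $\ip{w_k}{x_Q}\ge c_k$. By \eqref{eq:hidden},
\[
\tfrac54\|x^\perp\|\ge\ip{w_k}{x^\perp}=\ip{w_k}{x_Q}-\ip{\Pi_{\mathcal V}w_k}{x_Q}
\ge c_k-\tfrac12\ge\tfrac78c_k.
\]
Thus $\|x^\perp\|\ge J^{3/4}$. Take $e_\alpha=\kappa_Qx^\perp/(\sigma_i\|x^\perp\|^2)$. It satisfies
the equations in \eqref{eq:cert} for its class, and $\|e_\alpha\|^2\le J^{-3/2}$. So
$\sum_\alpha\|e_\alpha\|^2$ is at most the load, which is at most $1$.

\paragraph{Step 4: a certificate keeps $u_s$ hidden.}
Suppose that a certificate exists. Let $P$ be the projection onto the orthogonal complement of the
vectors $y_Q$ of the returned jobs. For any $z\in\R^d$, the direction
\[
\xi_z=\Big(Pz,\ \big(-Pz\,e_\alpha^\top\big)_\alpha\Big)
\]
is annihilated by all the maps \eqref{eq:meas}. In other words, a shift of $u_s$ by $Pz$ can be
offset by a small change in the matrices. So $\xi_z\in\mathcal N$, and $\|\xi_z\|^2\le2\|Pz\|^2$. If
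$Pz\ne0$, the conditional variance of $\ip{u_s}{z}$ is
\[
\frac1d\big\|\Pi_{\mathcal N}(z,0)\big\|^2\ge\frac{\ip{(z,0)}{\xi_z}^2}{d\,\|\xi_z\|^2}
\ge\frac{\|Pz\|^2}{2d}.
\]
The conditional covariance of $u_s$ therefore dominates $P/(2d)$. Hence $u_s$ is conditionally
distributed as the sum of an $N(0,P/(2d))$ vector and an independent vector.

The $y$-part of the $q$th query is fixed under the conditioning. For $d\ge2M$, the rank $d'$ of $P$
is at least $d/2$. Let $X$ be chi-squared with $d'$ degrees of freedom. Anderson's and Chebyshev's
inequalities bound the conditional probability of $\|y-u_s\|^2\le1/32$ by
\[
\Pr(X\le d/16)\le\Pr(X\le d'/8)\le6/d.
\]
Finally take a union bound over $s$ and $q$. The probability that $\mathcal E$ holds and some query
is unsafe is at most $6T(M+1)/d$. This tends to zero as $d\to\infty$.\qed

\subsection{The remaining terms}

\begin{lemma}\label{lem:start}
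For every placement the cost is $\Omega(n)$. For $r=1$ it is also $\Omega(m\log m)$.
\end{lemma}
\begin{proof}
In one dimension let $f_i(x)=\frac L2x^2+(\theta+g_i-\bar g)x$. Here $\theta$ is uniform on
$\{0,3\epsilon,\dots,27\epsilon\}$, the $g_i$ are independent $N(0,V)$ variables, and $\bar g$ is
their average. The initial gap is $\theta^2/(2L)\le\Delta$. The sets of $\epsilon$-stationary
points for the ten values of $\theta$ are disjoint.

Fix the seed and the work times. By exchangeability, the linear coefficients of the first $n-1$
distinct functions to be answered have the law of $(\theta+g_i-\bar g)_{i<n}$, however the
functions are chosen. Given $\theta$, this law is Gaussian with mean $(\theta,\dots,\theta)$ and
covariance $V\Sigma$, for a fixed nonsingular $\Sigma$. As $V\to\infty$, the total variation
distances between the ten laws tend to zero. So the probability of succeeding without answers on
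all $n$ functions is at most $1/10+o(1)$.

The probability of $n$ returns by time $t$ is at most $mt/n$, which is at most $1/4$ when
$mt\le n/4$. If $r=1$, every machine must return at least once. For $t\le\frac12\log m$, this has
probability at most $(1-e^{-t})^m\le e^{-\sqrt m}<1/4$. In both cases the success probability is
below $1/2$ for large $V$.
\end{proof}

The next bound is due to Fang et al.~\cite{spider}. We repeat their direct-sum argument in our
oracle model.

\begin{lemma}\label{lem:serial}
If $L\Delta/\epsilon^2\ge C\sqrt n$, the cost is $\Omega(\sqrt n\,L\Delta/\epsilon^2)$ for every
placement and all $m,n\ge1$.
\end{lemma}
\begin{proof}
Take independent copies $F_1,\dots,F_n$ of $F$ on separate blocks of variables, and set
$f_i(z)=\sqrt n\,F_i(z_i)$. When all hidden vectors are regular, \eqref{eq:mss} holds with constant
$L_0$ and the initial gap is at most $29\sqrt n\,T$. Also
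$\|\nabla f(z)\|^2=\frac1n\sum_i\|\nabla F_i(z_i)\|^2$.

Let the stage of block $i$ be one plus the number of returned jobs on $f_i$. If a job on $f_i$
starts while this stage is $s\le T$, answer it using $F_i^{(s)}$. Otherwise use $F_i$. While block
$i$ is in stage $s$, all answers received on it come from jobs of earlier stages. So the queries
made then are independent of the vectors $u_s,w_s,\dots,w_T$ of that block. The expected number of
queries does not grow with $d$. Hence, with probability $1-o(1)$ as $d\to\infty$, every query is
$s$-safe in every block whose stage is $s\le T$, and all answers are true.

If $mt\le nT/20$, then with probability at least $0.9$ there are fewer than $nT/2$ returns. More
than half of the blocks are then in stages at most $T$, so the output has
$\|\nabla f\|\ge\epsilon_0/\sqrt2$. Rescale as in \eqref{eq:scale}, and take
$T=\lfloor c'L\Delta/(\epsilon^2\sqrt n)\rfloor$.
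\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:rep}]
Take the largest of the bounds in Proposition~\ref{prop:lower} and Lemmas~\ref{lem:start}
and~\ref{lem:serial}. If the hypothesis on $L\Delta/\epsilon^2$ in Proposition~\ref{prop:lower} or
Lemma~\ref{lem:serial} fails, then the corresponding term is $O(m)$ or $O(n)$, and
Lemma~\ref{lem:start} covers it.
\end{proof}

\section{Rates for Shared Data, Replicated Data and Unequal Machines}\label{app:ext}

For Theorem~\ref{thm:rep} we keep the \textsc{Update} process of Algorithm~\ref{alg} and change how
the $D_I$ are collected. A replicated placement contains a partition, so the upper bound of
Theorem~\ref{thm:main} is always available. We may therefore assume that $m$ exceeds a large
constant.

\begin{proof}[Proof of the shared-data bound in Theorem~\ref{thm:rep}]
Let $H$ be the largest integer with $H4^H\le m/100$. Then $H=O(\log m)$ and $h=O(\sqrt{H/m})$. Mark
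each return with level $0$ with probability $\pi_0=1/2$, and with each level $1\le\ell\le H$ with
probability $\pi_\ell=1/(2H)$. Put $\delta=2^{-\ell}$ and
$q_\ell=e^{-\delta}\delta^2\pi_\ell/2$, so that $q_\ell\ge9/m$.

At the start of the window of a level-$\ell$ interval $[a,a']$, form
$N_\ell=\lfloor mq_\ell/4\rfloor$ pairs of teams. All these teams are disjoint, and each has
$\lceil1/q_\ell\rceil$ machines. Each pair draws an independent uniform index $i$. The job of its
first team is $(i,x_a)$, and the job of its second team is $(i,x_{a'})$. A machine that returns in
the window with mark $\ell$ receives the job of its team. Whenever this rule prescribes no job, the
machine receives an arbitrary one.

A machine succeeds if it returns exactly twice in the window and the first mark is $\ell$. This has
probability $q_\ell$. A pair succeeds if both teams contain a successful machine. The pairs succeed
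independently, with a known probability $\theta_\ell\ge(1-1/e)^2$. Lemma~\ref{lem:sample} gives
$b_\ell=N_\ell\theta_\ell=\Omega(m4^{-\ell}\pi_\ell)$. Hence $B=O(\sqrt{R/m}+H^{3/2}/\sqrt m)$, and
Proposition~\ref{prop:descent} gives the stated cost.
\end{proof}

\begin{proof}[Proof of the upper bound for general $r$ in Theorem~\ref{thm:rep}]
If $n\ge m^{4/3}$ or $r<10\log_2m$, the bound follows from Theorem~\ref{thm:main}. Otherwise let
\[
k=\Big\lfloor\frac r{10\log_2m}\Big\rfloor,\qquad
H=\Big\lceil\tfrac13\log_2(mr)\Big\rceil,\qquad
k_\ell=\min\{k,2^\ell\},\qquad
N_\ell=\Big\lfloor\frac{m2^{-\ell}}{100(H+1)}\Big\rfloor.
\]
Since $mh\ge m^{1/3}/2$, we have $N_\ell\ge1$. Machines now stay idle until they are needed. In
particular, all are idle after an exact gradient has been collected.

At the start of the window of a level-$\ell$ interval $[a,a']$, launch $N_\ell$ \emph{trials}. A
trial draws a uniform index $i$ and gives $(i,x_a)$ to one idle machine of the group that stores
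$f_i$. If this job has returned by the midpoint of the window, then at the midpoint the trial gives
$(i,x_{a'})$ to $k_\ell$ idle machines of that group. The trial succeeds if one of them returns
before the window closes.

First consider an ideal epoch in which each group has unlimited machines. With $\delta=2^{-\ell}$,
the trials succeed independently with probability
\[
\theta_\ell=(1-e^{-\delta/2})(1-e^{-k_\ell\delta/2})=\Omega(k_\ell\delta^2).
\]
Lemma~\ref{lem:sample} gives $b_\ell=\Omega(mk_\ell\delta^3/H)$. Since
$k_\ell\delta\ge\min\{1,kh\}$,
\[
B=\tilde O\big(\sqrt{R/m}+m^{-1/2}+(mkh)^{-1/2}+h\big)=\tilde O\big(\sqrt n/m+(mr)^{-1/3}\big).
\]

Next we show that $r$ machines per group are enough with high probability. Fix a group and a time,
and let $X$ be its number of busy machines in the ideal epoch. Level $\ell$ starts jobs only at
multiples of $\delta/2$. At each such time it starts at most $N_\ell r/m$ jobs in this group in
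expectation, because $k_\ell\delta/2\le1$. A job is still running at age $z$ with probability
$e^{-z}$. Hence
\[
\E X\le\sum_{\ell=0}^H\frac{N_\ell\,r/m}{1-\exp(-2^{-\ell}/2)}
\le\sum_{\ell=0}^H\frac{3\cdot2^\ell N_\ell\,r}{m}\le0.03\,r.
\]
The trials contribute independently to $X$, and each contributes at most $k$. The Chernoff bound
gives $\Pr(X\ge r)\le2^{-r/k}\le m^{-10}$. There are at most $m$ groups. Since $n<m^{4/3}$, jobs
start at no more than $2R/h+1\le m^2$ distinct times in an epoch. So some group runs out of machines
during the epoch with probability at most $m^{-7}$.

If that happens in the real system, the PS finishes its current step and ends the epoch. The steps
actually taken agree with those of the ideal epoch from the same starting point. Their errors
$\|g_t-\nabla f(x_t)\|$ therefore sum to at most the total in the ideal epoch. Choose the output
step uniformly among all $ER/h$ planned steps, and count a skipped step as a failure. Summing
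\eqref{eq:step} over the steps taken gives
$\E[\|\nabla f(\hat x)\|\,\mathbf 1\{\text{step taken}\}]\le\epsilon/5$. As in
Proposition~\ref{prop:descent}, the failure probability is at most $2/5+m^{-7}<1/2$, and the cost
is $O(mR+mBL\Delta/\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:het}]
A machine of rate $p$ can imitate any rate $p'\le p$. The PS accepts each of its returns with
probability $p'/p$, and otherwise assigns the same job again.

For the lower bound, take an instance with $n'=kn/m$ functions and smoothness constant
$L'=L\sqrt{k/m}$. Multiply its functions by $m/k$, place them on the $k$ slowest machines, and set
all other functions to zero. The objective is unchanged, and \eqref{eq:mss} holds. Raising these
$k$ rates to $p_k$ can only help the algorithm. For small $\epsilon$, Lemma~\ref{lem:serial} and
(when $k\ge2$) Proposition~\ref{prop:lower} show that the time is
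\[
\Omega\Big(\frac{\sqrt{n'}+k^{2/3}}{kp_k}\cdot\frac{L'\Delta}{\epsilon^2}\Big)
=\Omega\Big(\Big(\frac{\sqrt n}{mp_k}+\frac{k^{1/6}}{\sqrt m\,p_k}\Big)\LD\Big).
\]
Now maximize over $k$.

For the upper bound, round each rate down to the form $2^jp_1$ with $j\ge0$ an integer. Let $m_j$ be
the number of machines with rounded rate $2^jp_1$. If $m_j>0$, their functions have total weight
$m_j/m$ in $f$, and they satisfy \eqref{eq:mss} with constant $L\sqrt{m/m_j}$. Use epochs of duration
$R/p_1$, where $R=n/m+\lceil\log m\rceil$. Run the estimator of Section~\ref{sec:alg} separately on
each of these sets of machines, in its own time unit $1/(2^jp_1)$ and along the common path. Add the
estimates with weights $m_j/m$. By Lemma~\ref{lem:track} and \eqref{eq:B}, the expected error is
\[
O(Lv)\sum_j\Big(\frac{2^{-j/2}\sqrt R}{\sqrt m\,p_1}+\frac{m_j^{1/6}}{\sqrt m\,2^jp_1}\Big).
\]
The first terms sum to $O(\Gamma\sqrt{\log m})$. The $j$th second term is at most $2\Gamma$, as one
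sees by taking $k$ to be the last machine of that set. It is also at most $m^{1/6}2^{-j}\Gamma$. So
the error is at most $LvB$ with $B=O(\Gamma\log m)$. Take any step duration that is at most $B$ and
divides the epoch length. The proof of Proposition~\ref{prop:descent} then gives time
$O(R/p_1+BL\Delta/\epsilon^2)$, and the second term dominates for small $\epsilon$.
\end{proof}

\end{document}
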